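\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[square]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Db}{\mathcal{D}}
\newcommand{\Tab}{\mathcal{T}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\bits}{bits}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{Space Lower Bounds for Selectivity Estimation:\\
When the Random Sample Cannot Be Compressed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riondato et al.\ showed that one random sample of a database estimates the
selectivities of all select-join queries of bounded complexity within an
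additive error $\eps$. We ask how much memory an arbitrary synopsis needs for
the same guarantee. Consider $u$ tables with $m\ge16$ columns, AND/OR selection
predicates with up to $b\ge64$ clauses, and domains of size $N\ge ub$. We prove
that the optimal number of bits is
\[
\Theta\left(u^2mb\left(\frac{\log(umb)\log(ub)}{\eps^2}
+\frac{\log N}{\eps}\right)\right),
\]
with absolute constants, whenever $2^{-\Lambda/200}\le20\eps\le1$. Here
$\Lambda$ is an explicit quantity that equals $\min\{m,\sqrt b\}$ up to a
logarithmic factor. In this range of $\eps$, and for domains of size polynomial
in $ub$, no synopsis is smaller than a correctly sized random sample by more
than a constant factor. A restriction on $\eps$ is necessary. Suppose that $u$
is bounded, $N=ub$, and $m$ is polynomially larger or smaller than $\sqrt b$.
Then we construct a synopsis that beats the sample by an unbounded factor as
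$\log(1/\eps)/\Lambda$ grows.
\end{abstract}

\section{Introduction}\label{sec:intro}
A query optimizer needs the selectivities of many queries, and it must obtain
them from a summary of the database that fits in main memory.
\citet{RiondatoACZU11} proposed a summary with a strong guarantee. They keep a
random sample of each table and prove that, with high probability, it gives the
selectivity of \emph{every} query in a class $Q_{u,m,b}$ within an additive error
$\eps$. A query in this class joins up to $u$ tables with $m$ columns each, and
filters each table by a Boolean combination of up to $b$ comparisons. They bound
the VC-dimension of the class by $O(u^2mb\log(mb)\log(umb))$, and argue that the
resulting sample is far smaller than histograms of the same accuracy.

A routine count lowers their bound to $O(ub\log(umb))$ (see
Sect.~\ref{sec:tools}). The sample then has $O(ub\log(umb)/\eps^2)$ tuples from
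each table, so its total size is still quadratic in the number of tables. Lower
bounds on the VC-dimension cannot tell us whether this cost is necessary. They
leave open the possibility that a carefully chosen weighted sample, a histogram,
a sketch, or a learned model does much better.

In this work we bound the size of all such synopses. Let the columns have $N$
possible values, and put
\begin{equation}\label{eq:lambda}
m_-=\min\{m,\sqrt b\},\qquad m_+=\max\{m,\sqrt b\},\qquad
\Lambda=m_-\log\frac{2m_+}{m_-}.
\end{equation}
Our main result is that for $u\ge1$, $m\ge16$, $b\ge64$, $N\ge ub$ and
\begin{equation}\label{eq:range}
2^{-\Lambda/200}\le20\eps\le1,
\end{equation}
the smallest synopsis has, in the worst case,
\begin{equation}\label{eq:main}
\Theta\left(u^2mb\left(\frac{\log(umb)\log(ub)}{\eps^2}
+\frac{\log N}{\eps}\right)\right)
\end{equation}
bits. The first term is the size of the sample when each value takes $\log(ub)$
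bits. Thus, when $N$ is polynomial in $ub$, every factor in the size of the
sample is needed, including the square of $u$ and both logarithms. For larger
domains the values can be stored more compactly, and we give an optimal way to
do so. The number of tuples in a sample cannot be reduced by more than a constant
factor, even if the tuples are chosen deterministically and weighted.

The square root in~\eqref{eq:lambda} reflects a real change of behavior. Our
lower bound uses predicates that compute parities, and $b$ clauses suffice for the
parity of about $\sqrt b$ bits. In the other direction, a predicate with $b$
clauses is close to a polynomial of degree $O(\sqrt b)$. When $\eps$ is very
small, it pays to store the low-order statistics that determine the mean of this
polynomial, and to use a sample only for the remainder. For $N=ub$ we save an
unbounded factor in this way once $\log(1/\eps)$ is much larger than
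$\min\{m,\sqrt{ub}\}\log(umb)$. For bounded $u$ this threshold has the same order
as $\Lambda$, unless $m=b^{1/2+o(1)}$.

The main difficulty in the lower bound is to obtain all the factors
of~\eqref{eq:main} from one construction. The Cartesian product of the tables
has independent components, so we cannot treat it as an arbitrary table with $um$
columns. Instead, we build tables that can be told apart by predicates of
selectivity $O(1/u)$, and let the small differences add up across the tables.
These predicates must recover $\Omega(\log(ub))$ bits per stored value, although
they may have only a constant number of clauses while $u$ grows. We achieve this
by using two-dimensional binary nets twice, once to address the tuples and once
to store information in them.

As in the work of Riondato et al., errors are additive and selectivity is
measured relative to the Cartesian product. Our hard queries use both
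\texttt{AND} and \texttt{OR}, and their joins are on a constant column. Our upper
bounds allow all six comparison operators in the joins. We have not optimized
the constants.

\paragraph{Outline.} Sect.~\ref{sec:prevwork} discusses earlier work, and
Sect.~\ref{sec:prelim} gives the model and the tools. The lower bound is proved
in Sect.~\ref{sec:lower}. Sect.~\ref{sec:upper} contains the matching synopsis,
the consequences for samples, and the improvement for very small $\eps$.

\section{Related Work}\label{sec:prevwork}
The closest earlier result is due to \citet{LibertyMTU16}. They consider one
table with $m$ Boolean columns, queried by conjunctions of $b$ columns. For
$1/\eps$ bounded by a suitable polynomial in $m$, they show that a synopsis needs
$\Omega(mb\log(m/b)/\eps^2)$ bits, up to an iterated logarithm of $1/\eps$. They
note that a result of \citet{VanGuchtWWZ15} removes this loss when
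$\eps>1/\sqrt m$. \citet{ChierichettiGKPTT26} recently gave a packing proof of a
special case. From Liberty et al., who credit \citet{BunUV14}, we take the idea of
indexing many copies of a hard instance by the points of a shattered set. Their
setting has one table and one bit per value, so it exhibits neither the factor
$u^2$ nor the logarithms of $u$ and $b$ in~\eqref{eq:main}. The use of a Hadamard
matrix to recover data from noisy counts appears in the work of
\citet{DworkY08}.

For ordered columns, \citet{WeiY13} proved that
$\Theta(\eps^{-1}(\log^2(1/\eps)+\log N))$ bits are necessary and sufficient for
rectangle queries on one table with two columns. Their hard instances are binary
nets. The description of these nets by freely chosen bits, which we restate as
Lemma~\ref{lem:net}, can be found in their paper and in that of
\citet{BilykF15}. The dual use of dyadic rectangles, as points in four dimensions,
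comes from lower bounds for $\eps$-nets~\citep{PachT13,KupavskiiMP16}.
\citet{CsikosKM18} applied it to the VC-dimension of unions of half-spaces. The
first case of our Lemma~\ref{lem:address} is a version of that construction.

Space lower bounds for join sizes were studied by \citet{AlonGMS02} and by
\citet{LiuW20}. They concern relative error, and their bounds depend on the
number of tuples. They do not address a simultaneous additive guarantee over a
class of selection predicates.

Our upper bounds adapt two known techniques. One is multilevel Monte Carlo
estimation~\citep{Giles08}. The other is the use of approximating polynomials to
summarize counting queries, as in private data release~\citep{ThalerUV12}.

We know of no earlier bound that determines, up to a constant factor, the space
needed for the select-join class of Riondato et al.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base two, and $[n]=\{0,\dots,n-1\}$. The constants in
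asymptotic notation are absolute unless we say otherwise. Throughout the paper,
\begin{equation}\label{eq:standing}
u\ge1,\qquad m\ge16,\qquad b\ge64,\qquad N\ge ub.
\end{equation}
We use the abbreviations
\[
d=ub\log(umb),\qquad W=u^2mb\log(umb)\log(ub)=d\cdot um\log(ub).
\]
A \emph{table} is a nonempty finite multiset of tuples in $[N]^m$. A
\emph{database} is a sequence $\Db=(\Tab_1,\dots,\Tab_u)$ of tables.

\begin{defn}
A \emph{clause} is a condition $\Tab.C\op a$, where $C$ is a column, $a\in[N]$,
and $\op\in\{<,>,\le,\ge,=,\ne\}$. A \emph{predicate} is a formula built from
clauses on one table with \texttt{AND} and \texttt{OR}. Its \emph{size} is the
number of occurrences of clauses in it.
\end{defn}

By De Morgan's laws, negation preserves size. The constants true and false have
size one. Riondato et al.\ count a clause with $=$ or $\ne$ as two clauses. Our
lower bounds use only the other four kinds of clauses, so our results hold under
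either convention.

\begin{defn}
A \emph{query} in $Q_{u,m,b}$ is the conjunction of one predicate of size at most
$b$ for each table and of at most $u-1$ \emph{join conditions}
$\Tab_i.C\op\Tab_j.C'$ with $i\ne j$. Its \emph{selectivity} $\sigma_\Db(q)$ is
the fraction of $\Tab_1\times\dots\times\Tab_u$ that satisfies it.
\end{defn}

We identify a query with its indicator function. Clauses and join conditions are
called \emph{atoms}. A query is a formula with at most $2ub$ occurrences of atoms.

\begin{defn}
An \emph{$\eps$-synopsis with $B$ bits} consists of an encoder, which maps a
database to a string in $\{0,1\}^B$, and an estimator, which maps such a string
and a query to a number. The two may share randomness. For every database $\Db$,
with probability at least $2/3$, the estimates must be within $\eps$ of
$\sigma_\Db(q)$ for all $q\in Q_{u,m,b}$. We write $\bits(\eps)$ for the least
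possible $B$.
\end{defn}

There is no restriction on running time.

\subsection{Tools}\label{sec:tools}
We begin with two standard facts used for lower bounds.

\begin{lemma}\label{lem:packing}
Suppose there are $M\ge2$ databases such that, for any two of them, the
selectivities of some query differ by more than $2\eps$. Then
$\bits(\eps)\ge\frac13\log M$.
\end{lemma}

\begin{proof}
For some value of the randomness the synopsis succeeds on at least $2M/3$ of the
databases. These receive distinct strings, and $\log(2M/3)\ge\frac13\log M$.
\end{proof}

\begin{lemma}[Gilbert--Varshamov]\label{lem:gv}
If $|\Sigma|\ge16$, then there is a subset of $\Sigma^n$ with at least
$|\Sigma|^{n/4}$ words, any two of which differ in at least $n/2$ positions.
\end{lemma}

\begin{proof}
Choose words greedily. Each choice excludes at most
$2^n|\Sigma|^{n/2}\le|\Sigma|^{3n/4}$ words.
\end{proof}

For upper bounds we count queries, in the manner of \citet{BlumerEHW89}.

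\begin{lemma}\label{lem:count}
If each of the $um$ columns is restricted to a given set of at most $n$ values,
then the queries in $Q_{u,m,b}$ define at most $2^{O(ub\log(umn))}$ distinct
functions. In particular, $Q_{u,m,b}$ has VC-dimension $O(d)$.
\end{lemma}

\begin{proof}
On the given values, a table has at most $6m(n+1)$ inequivalent clauses. In prefix
notation, a predicate is a word of length less than $2b$ over these clauses and
the two connectives. There are at most $(6u^2m^2+1)^{u-1}$ choices for the join
conditions. This proves the first claim. If $n$ points are shattered, then
$n=O(ub\log(umn))$, which implies $n=O(d)$.
\end{proof}

We also use two published results.

\begin{thm}[\citealp{LiLS01}]\label{thm:sample}
For a class of sets of VC-dimension $v\ge1$ and any distribution,
$O(v/\eps^2)$ independent draws estimate the probabilities of all the sets within
$\eps$, with probability at least $2/3$.
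\end{thm}

Hence the method of Riondato et al.\ needs only $O(d/\eps^2)$ tuples per table.
If $N$ is at most a fixed polynomial in $ub$, these occupy $O(W/\eps^2)$ bits.

\begin{thm}[\citealp{Reichardt11,BealsBCMW01}]\label{thm:poly}
Let $F:\{-1,1\}^n\to\{0,1\}$ be the value of an AND/OR formula as a function of
its $n$ leaves. For every integer $k\ge1$ there is a real multilinear polynomial
$p$ of degree $O(k\sqrt n)$ such that $|p-F|\le2^{-k}$ on $\{-1,1\}^n$.
\end{thm}

Indeed, Reichardt shows that $F$ has bounded-error quantum query complexity
$O(\sqrt n)$. A majority vote over $O(k)$ runs lowers the error to $2^{-k}$. By
the result of Beals et al., the acceptance probability is a polynomial of degree
at most twice the number of queries.

\section{The Space Needed for Classes of Queries}\label{sec:lower}
We first show how to store a large array of bits in one table so that short
predicates can read sums of these bits. We then pass from one table to $u$
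tables, and finally combine the two steps. In this section
\[
\mu=\lfloor m/4\rfloor\ge\max\{4,m/5\},\qquad
\beta=\lfloor b/16\rfloor\ge\max\{4,b/20\}.
\]

\subsection{Select Queries}\label{sec:select}
Let $G=2^L$ with $L\ge1$. We identify $[G]$ with $\{0,1\}^L$, most significant bit
first. For $0\le t<L$ and binary strings $\alpha,\alpha'$ of lengths $L-1-t$ and
$t$, define the rectangle
\[
R(\alpha,\alpha')=\{(x,w)\in[G]^2 ~:~ x\text{ begins with }\alpha1
\text{ and }w\text{ begins with }\alpha'1\}.
\]
For a fixed $t$ these rectangles form the \emph{level} $\Rec_t$, which consists
of $G/2$ pairwise disjoint rectangles. Let $\Rec$ be the union of the levels, so
that $|\Rec|=LG/2$. The first lemma stores one bit per rectangle in only $G$
points.

\begin{lemma}\label{lem:net}
For every $z:\Rec\to\{0,1\}$ there is a map $\pi_z:[G]\to[G]$ such that each
$R\in\Rec$ contains exactly $z(R)$ of the points $(x,\pi_z(x))$.
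\end{lemma}

\begin{proof}
Define the bits of $w=\pi_z(x)$ in order, for $t=0,\dots,L-1$, by
\[
w_{t+1}=x_{L-t}\oplus1\oplus
z\bigl(R(x_1\dots x_{L-1-t},\,w_1\dots w_t)\bigr).
\]
Let $\Phi_t(x)=(x_1\dots x_{L-t},\,w_1\dots w_t)$. The map $\Phi_0$ is the
identity. In passing from $\Phi_t$ to $\Phi_{t+1}$, we replace one bit by its
exclusive or with a function of the other bits. Thus every $\Phi_t$ is a
bijection of $\{0,1\}^L$.

A point $(x,\pi_z(x))$ lies in $R=R(\alpha,\alpha')\in\Rec_t$ if and only if
$\Phi_t(x)=(\alpha1,\alpha')$ and $w_{t+1}=1$. Exactly one $x$ meets the first
condition, and for this $x$ we have $w_{t+1}=z(R)$.
\end{proof}

Next we construct a set of addresses whose subsets split into a few small and
easily described parts.

\begin{lemma}\label{lem:address}
Let $\ell=\max\{L,\lfloor\log\mu\rfloor\}$. There is a set $V\subseteq[G]^\mu$ with
$|V|=\ell G/2$ and the following property. Call a subset of $V$ a \emph{piece} if
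it has at most $\ell$ elements and is the output on $V$ of a predicate of size at
most $4$. Then every subset of $V$ is a disjoint union of $G$ pieces, some of
which may be empty.
\end{lemma}

\begin{proof}
Suppose that $\ell=L$. Represent each rectangle of $\Rec$ by the four endpoints of
its sides, padded with zeros, and let $V$ be the set of these tuples. The
rectangles that contain a given point form a piece: containment takes four
comparisons, and each level contributes at most one rectangle. If a subset of $V$
has indicator $z$, then by Lemma~\ref{lem:net} the pieces of the $G$ points
$(x,\pi_z(x))$ partition it.

Otherwise $2^\ell\le\mu$. Take one tuple for each $(a,i)\in[G/2]\times[\ell]$. One
column holds $a$. For each nonempty $I\subseteq[\ell]$, another column holds the
indicator of $i\in I$. The remaining columns are zero. Every set $\{a\}\times I$ is
selected by at most three clauses, and every subset of $V$ is a disjoint union of
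$G/2$ such sets.
\end{proof}

The factor $1/\eps^2$ will come from a second address $y\in\{0,1\}^\lambda$. A
\emph{parity class} is a set of the form
$\{y:\langle a,y\rangle\equiv c\pmod2\}$, with $a\in\{0,1\}^\lambda$ and
$c\in\{0,1\}$.

\begin{lemma}\label{lem:parity}
There is an integer $\lambda^*\ge\max\{4,\Lambda/100\}$ with the following
property. For each $0\le\lambda\le\lambda^*$ there is a map
$e:\{0,1\}^\lambda\to[b]^\mu$ such that membership of $y$ in any given parity class
is expressed by a predicate of size at most $b/2$ on $e(y)$.
\end{lemma}

\begin{proof}
Let $k$ be the largest power of two that is at most $\frac12\min\{\mu,\sqrt b\}$.
Then $k\ge2$ and $m_-/20\le k\le m_-/2$. Put
\[
r=\left\lfloor\log\max\left\{\frac\mu k,\frac b{2k^2}\right\}\right\rfloor\ge1,
\qquad\lambda^*=kr.
\]
Pad $y$ with zeros and split it into $k$ blocks of $r$ bits. A parity of $y$ is the
exclusive or of one parity of each block. The identity
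$\phi\oplus\psi=(\phi\wedge\neg\psi)\vee(\neg\phi\wedge\psi)$, applied
recursively, writes the exclusive or of $k$ predicates of size at most $s$ as a
predicate of size at most $k^2s$.

If $2^r\le\mu/k$, give every parity of every block its own column. Then $s=1$, and
$k^2\le b/2$. Otherwise $2^r\le b/(2k^2)$, and we store each block as a number in
one column. Every subset of $[2^r]$ is a union of at most $2^{r-1}$ intervals. So
we can take $s=2^r$, and $k^2s\le b/2$. Unused columns are zero.

It remains to bound $\lambda^*$. If $m_+=m$, then $\mu/k\ge2m_+/(5m_-)$. If
$m_+=\sqrt b$, then $b/(2k^2)\ge2m_+/m_-$. In both cases
$\log(2m_+/m_-)\le r+4\le5r$, so $kr\ge\Lambda/100$. Finally, either $k\ge4$, or
$k=2$ and $r\ge3$. Hence $kr\ge4$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $H=\{0,1\}^\lambda$ and $h=2^\lambda$. There is a set
$\mathcal C\subseteq\{0,1\}^H$ with $|\mathcal C|\ge2^{h/4}$ such that, for all
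distinct $f,f'\in\mathcal C$,
\[
\frac1h\sum_{a\in H}\Bigl|\sum_{y\in H}(-1)^{\langle a,y\rangle}
\bigl(f(y)-f'(y)\bigr)\Bigr|\ge\frac{\sqrt h}{64}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the orthogonal matrix with entries $(-1)^{\langle a,y\rangle}/\sqrt h$.
The required inequality is $\|U(f-f')\|_1\ge h/64$. Let $J(\rho)$ be the number of
vectors in $\mathbb Z^h$ of $\ell_1$-norm at most $\rho$. Since
$\sum_{g\in\mathbb Z^h}16^{-\|g\|_1}=(17/15)^h\le2^{h/5}$, we have
$J(\rho)\le2^{h/5+4\rho}$.

Fix $f_0$, and consider the $f\in\{0,1\}^H$ with $\|U(f-f_0)\|_1<h/64$. Round each
coordinate of $U(f-f_0)$ toward zero. There are at most $J(h/64)$ possible
results. The rounding error has $\ell_\infty$-norm at most $1$ and $\ell_1$-norm at
most $h/64$, so its Euclidean norm is at most $\sqrt h/8$. If $f$ and $f'$ give the
same result, it follows that
\[
\|f-f'\|_1=\|f-f'\|_2^2=\|U(f-f')\|_2^2\le h/16.
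\]
The number of such $f$ is therefore at most
$J(h/64)J(h/16)\le2^{2h/5+h/16+h/4}\le2^{3h/4}$. A greedy choice gives
$\mathcal C$.
\end{proof}

\paragraph{The tables.} Fix a power of two $G=2^L$ with $2\le G\le ub$, and an
integer $0\le\lambda\le\lambda^*$. Let $\ell$, $V$, $e$, $H$ and $h$ be as above,
and let
\[
P=[\mu]\times\Rec\times V.
\]
An \emph{array} $Z$ assigns a function $Z_{j,R,v}:H\to\{0,1\}$ to each position
$(j,R,v)\in P$. The table $\Tab_Z$ has one tuple for each
$(v,y,x)\in V\times H\times[G]$, namely
\[
\bigl(v,\ e(y),\ x,\ w_0,\dots,w_{\mu-1},\ 0,\dots,0\bigr),
\qquad\text{where } w_j=\pi_z(x)\text{ for } z(R)=Z_{j,R,v}(y).
\]
All values lie in $[ub]$. Since $3\mu+1<m$, the last column is zero. The number of
tuples is
\[
n=|V|hG=\ell hG^2/2.
\]
We will always take $G^2=\Theta(ub)$. Then $L=\Omega(\log(ub))$ and
$\ell=\Omega(\log(umb))$, so
\begin{equation}\label{eq:positions}
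|P|=\mu L\ell G^2/4=\Omega(W/u).
\end{equation}

\begin{lemma}\label{lem:read}
Fix $j\in[\mu]$, a level $t$, a parity class $Y$, and a set
$E\subseteq\Rec_t\times V$ with nonnegative weights on its elements. There are a
subset $E'\subseteq E$ and a predicate $\phi$ of size at most $b$ such that:
\begin{enumerate}
\item $|E'|\le\beta\ell$, and $E'$ has at least a fraction $\min\{1,2\beta/G^2\}$
of the weight of $E$;
\item for every array $Z$, the number of tuples of $\Tab_Z$ that satisfy $\phi$ is
$\sum_{(R,v)\in E'}\sum_{y\in Y}Z_{j,R,v}(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each of the $G/2$ rectangles $R\in\Rec_t$, split $\{v:(R,v)\in E\}$ into $G$
pieces. This partitions $E$ into $G^2/2$ sets of the form $\{R\}\times A$. Keep
the $\beta$ heaviest, or all of them if there are fewer. Call them
$\{R_i\}\times A_i$, and let $E'$ be their union. The first claim follows.

Let $\phi$ be the predicate
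\[
y\in Y\ \wedge\ \bigvee_i\bigl(v\in A_i\ \wedge\ (x,w_j)\in R_i\bigr).
\]
Its size is at most $b/2+8\beta\le b$. The terms of the disjunction are mutually
exclusive, because any two of them have disjoint rectangles or disjoint pieces. By
Lemma~\ref{lem:net}, for fixed $v$ and $y$ exactly $Z_{j,R,v}(y)$ tuples have
$(x,w_j)\in R$. Summing gives the second claim.
\end{proof}

\subsection{Join Queries}\label{sec:join}
A difference of order $\eps/u$ between two tables is too small to matter by itself.
The next lemma shows that a synopsis for $u$ tables must nevertheless record such
differences. Write $\bar u=\max\{u,4\}$.

\begin{lemma}\label{lem:product}
Let $0<\eps\le1/18$, and let $\Fam$ be a family of at least $16$ tables whose last
column is zero. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For every ordered pair of distinct $\Tab,\Tab'\in\Fam$, some predicate
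of size at most $b$ selects more than a fraction $8\eps/\bar u$ of $\Tab$ and no
tuple of $\Tab'$.
\item[(b)] For all distinct $\Tab,\Tab'\in\Fam$, some predicate of size at most $b$
selects at most a fraction $1/(2u)$ of each table, and the two fractions differ by
more than $16\eps/u$.
\end{enumerate}
Then $\bits(\eps)\ge\frac u{12}\log|\Fam|$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gv} gives at least $|\Fam|^{u/4}$ databases in $\Fam^u$, any two of
which differ in at least $u/2$ tables. By Lemma~\ref{lem:packing}, it suffices to
separate any two of them, $\Db$ and $\Db'$, by more than $2\eps$.

For each $i$ with $\Tab_i\ne\Tab'_i$, let $\phi_i$ be the predicate given by the
hypothesis. Let $p_i$ and $p_i'$ be the fractions of $\Tab_i$ and $\Tab_i'$ that it
selects. For a set $I$ of such indices, let the query $q$ apply $\neg\phi_i$ to
table $i$ when $i\in I$, keep all tuples of the other tables, and equijoin
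consecutive tables on their last columns. The join conditions always hold, so
\[
\sigma_{\Db'}(q)-\sigma_\Db(q)=\prod_{i\in I}(1-p_i')-\prod_{i\in I}(1-p_i).
\]

In case (a), let $I$ contain all the indices at which the databases differ. The
first product is $1$. If $u\le4$, then a single factor of the second product is
already less than $1-2\eps$. If $u>4$, the second product is at most
$(1-8\eps/u)^{u/2}\le\exp(-4\eps)<1-2\eps$.

In case (b), after exchanging $\Db$ and $\Db'$ if necessary, there is a set $I$ of
at least $u/4$ indices with $p_i-p_i'>16\eps/u$. The difference of the products
equals
\[
\sum_{i\in I}(p_i-p_i')\prod_{k\in I,\,k<i}(1-p_k)\prod_{k\in I,\,k>i}(1-p_k').
\]
Each $p_k$ and $p_k'$ is at most $1/(2u)$, so the coefficient of $p_i-p_i'$ is at
least $1/2$. The sum therefore exceeds
$\frac u4\cdot\frac{16\eps}u\cdot\frac12=2\eps$.
\end{proof}

\subsection{General Queries}\label{sec:general}
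We can now prove the lower bound.

\begin{thm}\label{thm:lower}
Let $u\ge1$, $m\ge16$, $b\ge64$, $N\ge ub$ and $0<\eps\le1/18$. Then
\begin{equation}\label{eq:lower1}
\bits(\eps)=\Omega\left(u^2mb\log(umb)\log(ub)\cdot
\min\{\eps^{-2},2^{\Lambda/100}\}\right).
\end{equation}
If moreover $N\ge(ub/\eps)^2$, then
\begin{equation}\label{eq:lower2}
\bits(\eps)=\Omega\left(u^2mb\,\eps^{-1}\log N\right).
\end{equation}
\end{thm}

\begin{proof}
We construct three families of tables and apply Lemma~\ref{lem:product} to each.

\emph{Proof of~\eqref{eq:lower1} for $\eps\le2^{-19}$.} Let $G$ be the least power
of two with $G^2\ge4u\beta$. Then $G^2<16u\beta\le ub$, and
\begin{equation}\label{eq:fraction}
\frac1{8u}<\frac{2\beta}{G^2}\le\frac1{2u}.
\end{equation}
Let $\lambda=\min\{\lambda^*,\lfloor2\log(2^{-17}/\eps)\rfloor\}$. Then
\[
h\ge16,\qquad\sqrt h\le2^{-17}/\eps,\qquad
h=\Omega(\min\{\eps^{-2},2^{\Lambda/100}\}).
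\]
The set $\mathcal C$ of Lemma~\ref{lem:inner} has at least $2^{h/4}\ge16$ elements.
Lemma~\ref{lem:gv} therefore gives at least $2^{h|P|/16}$ arrays in
$\mathcal C^P$, any two of which differ in at least half of the positions. We
claim that their tables satisfy condition (b).

Let $Z\ne Z'$ be two of these arrays. By averaging, there are $j$ and $t$ such that
$Z_{j,R,v}\ne Z'_{j,R,v}$ for at least half of the $|V|G/2$ pairs
$(R,v)\in\Rec_t\times V$. For $(R,v)\in\Rec_t\times V$ and $Y\subseteq H$, put
\[
\Delta_{R,v}(Y)=\sum_{y\in Y}\bigl(Z_{j,R,v}(y)-Z'_{j,R,v}(y)\bigr).
\]
Sum the inequality of Lemma~\ref{lem:inner} over the pairs at which the arrays
differ. It follows that for a single $a\in H$, with parity classes $Y_0$ and
$Y_1$,
\[
\sum_{R,v}\bigl|\Delta_{R,v}(Y_0)-\Delta_{R,v}(Y_1)\bigr|
\ge\frac{|V|G}4\cdot\frac{\sqrt h}{64}=\frac{2^{-8}n}{\sqrt h}.
\]
Hence $\sum_{R,v}|\Delta_{R,v}(Y)|\ge2^{-9}n/\sqrt h$ for one class
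$Y\in\{Y_0,Y_1\}$. After exchanging $Z$ and $Z'$ if necessary, the positive values
$\Delta_{R,v}(Y)$ sum to at least $2^{-10}n/\sqrt h$. Let $E$ be the set of pairs
with a positive value, and use these values as weights.

Consider the predicate given by Lemma~\ref{lem:read}. By~\eqref{eq:fraction}, the
numbers of tuples that it selects from $\Tab_Z$ and $\Tab_{Z'}$ differ by more than
\[
\frac1{8u}\cdot\frac{2^{-10}n}{\sqrt h}\ge\frac{16\eps n}u.
\]
From either table it selects at most $\beta\ell h=2\beta n/G^2\le n/(2u)$ tuples.
This proves the claim. Lemma~\ref{lem:product} and~\eqref{eq:positions} now give
$\bits(\eps)=\Omega(uh|P|)=\Omega(Wh)$.

\emph{Proof of~\eqref{eq:lower1} for $2^{-19}<\eps\le1/18$.} It suffices to show
that $\bits(\eps)=\Omega(W)$. Let $G$ be the largest power of two with
$G^2\le\bar u\beta/2$. Then $2\le G\le ub$ and $G^2=\Theta(ub)$. Take $\lambda=0$,
so that an array is a word in $\{0,1\}^P$ and $n=|V|G$.

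Choose $M=\lfloor\exp(|P|/10^4)\rfloor$ arrays independently and uniformly. By
Hoeffding's inequality, an ordered pair $(Z,Z')$ of them has fewer than $0.24|P|$
positions with $Z=1$ and $Z'=0$ with probability at most $\exp(-|P|/5000)$. So
there is a choice in which all $M(M-1)$ ordered pairs have at least $0.24|P|$ such
positions. If $M<16$, then $u$, $m$ and $b$ are bounded, and the claim reduces to
the trivial bound $\bits(\eps)\ge1$. Assume that $M\ge16$.

Fix an ordered pair $(Z,Z')$. For some $j$ and $t$, the set $E$ of pairs
$(R,v)\in\Rec_t\times V$ with $Z_{j,R,v}=1$ and $Z'_{j,R,v}=0$ has at least
$0.24|V|G/2=0.12n$ elements. Apply Lemma~\ref{lem:read} with unit weights and
$Y=H$. The predicate selects no tuple of $\Tab_{Z'}$. Since
$\min\{1,2\beta/G^2\}\ge4/\bar u$, it selects at least a fraction
$0.48/\bar u>8\eps/\bar u$ of $\Tab_Z$. Thus condition (a) holds, and
$\bits(\eps)=\Omega(u|P|)=\Omega(W)$.

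\emph{Proof of~\eqref{eq:lower2}.} Here we use simpler tables. Let
$n=\lfloor ub/(25\eps)\rfloor$ and $K=\lfloor N/n\rfloor\ge\sqrt N\ge16$. Apply
Lemma~\ref{lem:gv} to words $Z\in[K]^{[n]\times[m-1]}$. The table of a word $Z$ has
$n$ tuples. Tuple $i$ has the value $iK+Z_{i,j}$ in column $j\in[m-1]$, and zero in
the last column.

Two distinct codewords $Z$ and $Z'$ differ in at least $n/2$ entries of some column
$j$. Take $\min\{\lfloor b/2\rfloor,\lceil n/2\rceil\}$ of these entries, and test
whether column $j$ equals one of the corresponding values $iK+Z_{i,j}$. This takes
at most $b$ inequality clauses. It selects no tuple from the table of $Z'$, and at
least a fraction $\min\{b/(3n),1/2\}>8\eps/\bar u$ of the table of $Z$. So
condition (a) holds, and $\bits(\eps)=\Omega(unm\log K)$, which
gives~\eqref{eq:lower2}.
\end{proof}

\section{Estimating Selectivity in Small Space}\label{sec:upper}
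We now match Thm.~\ref{thm:lower} in the range~\eqref{eq:range}, and then show
that sampling can be improved when $\eps$ is much smaller.

\subsection{A matching synopsis}
We store quantiles of each column, and replace each sampled value by the index of
a quantile. Doing so at full precision would cost $\log(ub/\eps)$ bits per value.
To remove the dependence on $\eps$, we use a large sample at low precision and
correct it with smaller samples at higher precisions.

\begin{thm}\label{thm:upper}
Under~\eqref{eq:standing}, for every $0<\eps\le1/2$,
\[
\bits(\eps)=O\left(W\eps^{-2}+u^2mb\,\eps^{-1}\log N\right).
\]
\end{thm}

\begin{proof}
Let $c$ be a column of a table with $n$ tuples. Sort the tuples by $c$, breaking
ties arbitrarily, and assign the interval $[k/n,(k+1)/n)$ to the tuple of rank
$k\in[n]$. Let $F_c:[0,1)\to[N]$ be the nondecreasing function that takes the value
of each tuple on its interval.

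Draw one uniform tuple from each table, independently. For each column $c$, draw
$\xi_c$ uniformly from the interval of the chosen tuple. Each $\xi_c$ is uniform on
$[0,1)$, and variables that belong to different tables are independent. The vector
$X=(F_c(\xi_c))_c$ is a uniform element of the Cartesian product. For $i\ge0$, put
\[
K_i=2^{\lceil\log(ub)\rceil+i},\qquad
X^{(i)}=\bigl(F_c(\lfloor K_i\xi_c\rfloor/K_i)\bigr)_c.
\]
For a constant $a$, the set $\{\xi:F_c(\xi)\op a\}$ is an interval or the complement
of one. So rounding $\xi_c$ changes the truth value of a clause with probability
at most $2/K_i$. For a join condition, round the two sides one at a time. Each side
is independent of the other, so the truth value changes with probability at most
$4/K_i$. Hence, for every query $q$,
\begin{equation}\label{eq:rounding}
\Pr[q(X^{(i)})\ne q(X)]\le8ub/K_i\le8\cdot2^{-i}.
\end{equation}

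Let $I=\lceil\log(16/\eps)\rceil$. Define $g_0=q(X^{(0)})$, and
$g_i=q(X^{(i)})-q(X^{(i-1)})$ for $1\le i\le I$. By~\eqref{eq:rounding},
\[
\Bigl|\sigma_\Db(q)-\sum_{i=0}^I\E g_i\Bigr|\le\frac\eps2,\qquad|g_i|\le1,\qquad
\E g_i^2\le24\cdot2^{-i}.
\]

The synopsis has two parts. The first lists $F_c(k/K_I)$ for all columns $c$ and
all $k\in[K_I]$. It takes $umK_I\lceil\log N\rceil=O(u^2mb\,\eps^{-1}\log N)$ bits.
The second contains, for each $0\le i\le I$,
\[
s_i=\bigl\lceil C(i+1)2^{-i/2}d/\eps^2\bigr\rceil
\]
independent copies of the vector $(\lfloor K_i\xi_c\rfloor)_c$, where $C$ is a large
constant. Together with the first part, such a vector determines $g_i$ for every
query. The estimator adds up the $I+1$ empirical means.

Put $\eps_i=2^{-i/4}\eps/16$, so that $\sum_i\eps_i<\eps/2$. Since $2^I\le32/\eps$,
we have $\eps_i\le2\cdot2^{-i}$. By Bernstein's inequality, the empirical mean of a
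fixed $g_i$ has error greater than $\eps_i$ with probability at most
\[
2\exp\bigl(-\Omega(s_i\eps_i^22^i)\bigr)\le2\exp\bigl(-\Omega(C(i+1)d)\bigr).
\]
In each column, $X^{(i)}$ and $X^{(i-1)}$ take values in a common set of size at
most $K_i$. By Lemma~\ref{lem:count}, there are only $2^{O((i+1)d)}$ distinct
functions $g_i$ as $q$ varies. For large $C$, a union bound shows that level $i$
fails with probability at most $2^{-i-3}$. All estimates are therefore within
$\eps$ with probability at least $3/4$.

The quantity inside the ceiling in $s_i$ is at least $1$. So the second part takes
\[
\sum_{i=0}^Is_i\,um\log K_i
=O\Bigl(W\eps^{-2}\sum_{i\ge0}(i+1)^22^{-i/2}\Bigr)=O(W\eps^{-2})
\]
bits.
\end{proof}

\begin{corol}\label{cor:tight}
Let $u\ge1$, $m\ge16$, $b\ge64$, $N\ge ub$ and $2^{-\Lambda/200}\le20\eps\le1$. Then
\[
\bits(\eps)=\Theta\left(u^2mb\left(\frac{\log(umb)\log(ub)}{\eps^2}
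+\frac{\log N}\eps\right)\right).
\]
\end{corol}

\begin{proof}
The upper bound is Thm.~\ref{thm:upper}. We have
$\eps^{-2}\le400\cdot2^{\Lambda/100}$, so~\eqref{eq:lower1} gives the first term of
the lower bound. If $N\ge(ub/\eps)^2$, then~\eqref{eq:lower2} gives the second.
Otherwise $\log N=O(\eps^{-1}\log(ub))$, and the first term dominates.
\end{proof}

The bound also applies to samples that are not random. A \emph{weighted
$\eps$-approximation} is a subset of $\Tab_1\times\dots\times\Tab_u$ with
nonnegative weights such that, for every $q\in Q_{u,m,b}$, the elements that
satisfy $q$ have total weight within $\eps$ of $\sigma_\Db(q)$.

\begin{corol}\label{cor:samples}
Under the hypotheses of Corollary~\ref{cor:tight}, the following hold.
\begin{enumerate}
\item An $\eps$-synopsis that consists of a list of $s$ tuples from each table, with
any estimator, needs $s=\Omega(ub\log(umb)/\eps^2)$.
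\item There is a database for which every weighted $\eps$-approximation has
$\Omega(ub\log(umb)/\eps^2)$ elements.
\end{enumerate}
The uniform random sample attains both bounds up to a constant factor.
\end{corol}

\begin{proof}
Consider only databases and queries with values in $[ub]$. A list of $s$ tuples from
each table then takes $O(s\,um\log(ub))$ bits, and~\eqref{eq:lower1} gives the first
claim.

For the second, suppose that each such database has a weighted
$\eps$-approximation with at most $s$ elements, where $s\le d/\eps^2$. The query
that is always true shows that the weights sum to at most $2$. Round them down to
multiples of $\eps/(10s)$. The result is a $1.1\eps$-synopsis, and
$1.1\eps\le1/18$. Since $\Lambda=O(m\log b)$, condition~\eqref{eq:range} shows that
each weight takes $O(\log(s/\eps))=O(m\log(ub))$ bits. The synopsis thus has
$O(s\,um\log(ub))$ bits, and~\eqref{eq:lower1} gives $s=\Omega(d/\eps^2)$.

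The last statement follows from Lemma~\ref{lem:count} and Thm.~\ref{thm:sample}.
\end{proof}

The first claim covers both estimators tested by Riondato et al.: the one that
aligns the samples by an index column, and the one that joins them in full.

\subsection{Beating the sample at high accuracy}
For very small $\eps$, statistics whose size grows only with $\log(1/\eps)$ become
cheaper than the sample. They help even when they are too coarse to answer the
queries by themselves.

\begin{thm}\label{thm:beyond}
There is an absolute constant $c>0$ such that the following holds. Let $u\ge1$,
$m\ge16$, $b\ge64$, $N=ub$ and $0<\eps\le1/2$, and put
$\Lambda'=\min\{m,\sqrt{ub}\}\log(umb)$. Then
\[
\bits(\eps)=O\bigl(\eps^{c/\Lambda'}\cdot W\eps^{-2}\bigr).
\]
\end{thm}

\begin{proof}
We first show that, for an absolute constant $C\ge1$ and every integer $k\ge1$,
\begin{equation}\label{eq:hybrid}
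\bits(\eps)\le O(4^{-k}W\eps^{-2})+2^{Ck\Lambda'}\log(1/\eps).
\end{equation}

Suppose that $m\le\sqrt{ub}$. For each table, store the relative frequencies of all
$N^m$ possible tuples, rounded down to multiples of $\eps/(uN^m)$. Each table loses
mass at most $\eps/u$, so the product measure loses mass at most $\eps$. This takes
$2^{O(\Lambda')}\log(1/\eps)$ bits.

Now suppose that $m>\sqrt{ub}$. By Lemma~\ref{lem:count} there are $2^{O(d)}$
inequivalent queries, and we fix one formula for each. Regard atoms as
$\pm1$-valued functions. By Thm.~\ref{thm:poly}, each query $q$ is within $2^{-k}$
of a polynomial $p_q$ in its atoms, of degree at most $r=O(k\sqrt{ub})$. As a
multilinear polynomial in the leaves of the formula, $p_q$ has at most $(2ub+1)^r$
monomials. It is bounded by $2$ on the whole cube, so each coefficient has absolute
value at most $2$.

Let $X$ be a uniform element of the Cartesian product. For every product of at most
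$r$ atoms, store its expectation at $X$ within $\eps/(4(2ub+1)^r)$. There are at most
$6umN+6u^2m^2=(umb)^{O(1)}$ atoms, so this takes $2^{O(k\Lambda')}\log(1/\eps)$ bits.
These numbers determine every $\E p_q(X)$ within $\eps/2$.

The remainder $q-p_q$ is bounded by $2^{-k}$. By Hoeffding's inequality and a union
bound, $1+O(4^{-k}d/\eps^2)$ independent copies of $X$ estimate the means of all the
remainders within $\eps/2$, with probability at least $2/3$. We store these copies,
at $O(um\log(ub))$ bits each, and add the two estimates. This
proves~\eqref{eq:hybrid}.

Now take $k=\lfloor\log(1/\eps)/(2C\Lambda')\rfloor$ and $c=1/C$, so that
$\eps\le4^{-k}\le4\eps^{c/\Lambda'}$. If $k=0$, the theorem follows from
Thm.~\ref{thm:upper}. Otherwise the last term of~\eqref{eq:hybrid} is at most
$\eps^{-1/2}\log(1/\eps)=O(1/\eps)=O(4^{-k}W\eps^{-2})$.
\end{proof}

To compare the two thresholds, let $u$ be bounded and $N=ub$. Then
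$\Lambda'=\Theta(m_-\log m_+)$. If $m\ge b^{1/2+\theta}$ or $m\le b^{1/2-\theta}$ for
a fixed $\theta>0$, it follows that $\Lambda'=\Theta(\Lambda)$, with constants that
depend on $\theta$ and on the bound on $u$. In these cases the sample is optimal up
to a constant factor while $0\le\log(1/(20\eps))\le\Lambda/200$, and it is too large
by an unbounded factor when $\log(1/\eps)/\Lambda\to\infty$. For the remaining
values of $m$ we still have $\Lambda'=O(\Lambda\log b)$.

\section{Conclusions}\label{sec:concl}
Under~\eqref{eq:range} and~\eqref{eq:standing}, we determined up to a constant factor
the memory needed to estimate the selectivities of all queries in $Q_{u,m,b}$. In
this range the method of Riondato et al.\ admits two savings in the worst case. The
number of tuples per table can be lowered to $O(ub\log(umb)/\eps^2)$, and values
from large domains can be replaced by indices of quantiles. After these two steps,
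no synopsis of any kind is smaller by more than a constant factor.

We located the accuracy at which sampling stops being optimal only for bounded $u$,
$N=ub$, and $m$ polynomially far from $\sqrt b$. When $u$ grows, or when
$m=b^{1/2+o(1)}$, a gap between $\Lambda$ and $\Lambda'$ remains.

\end{document}
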